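# Ergodic decomposition of finite or infinite quasi-invariant measures on infinite Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study σ-finite mixtures of ergodic unitarily invariant probability measures on infinite Hermitian matrices. We assume only that one nontrivial linear-fractional rotation of the first coordinate sends the measure to one that is absolutely continuous with respect to such a mixture. First, we prove that the ergodic components then have no Gaussian factor, and that $\gamma_1$ is the principal value of the sum of the asymptotic eigenvalues, with error $o(\sqrt\varepsilon)$ at cutoff $\varepsilon$. This rate is optimal in the class. Secondly, the inverse asymptotic eigenvalues have sine-process statistics at infinity. Finally, the class contains the finite and infinite Hua–Pickrell measures for every complex parameter, where the error is $O(\varepsilon\log(1/\varepsilon))$, as well as measures singular to all of them. This extends Qiu's theorem on the parameters $\gamma_1,\gamma_2$ of Hua–Pickrell measures.

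## 1. Introduction: main objects and results

### 1.1. Main objects

Qiu [Q] proved that the ergodic components of a Hua–Pickrell measure with real parameter are determined by their asymptotic eigenvalues. We have two aims. The first is to derive this property from a single symmetry, with no formula for the measure. The second is to find how much that symmetry forces: the rate of convergence of the principal value, and the local statistics of the eigenvalues.

#### 1.1.1. Invariant measures and their spectral measures

Let $H$ be the space of infinite Hermitian matrices, on which $U(\infty)$ acts by conjugation. Write $X_N\in H(N)$ for the upper left $N\times N$ corner of $X$.

Let $\Omega$ be the set of $\omega=(\alpha^+,\alpha^-,\gamma_1,\delta)$, where $\alpha^\pm$ are nonincreasing nonnegative sequences, $\gamma_1\in\mathbb R$, and
$$\gamma_2:=\delta-\sum_k(\alpha_k^+)^2-\sum_k(\alpha_k^-)^2\ge0 .$$
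It carries the product topology. Put $x_k=\alpha_k^+$ and $x_{-k}=-\alpha_k^-$ for $k\geq1$.

**Theorem** (Pickrell [Pi], Olshanski–Vershik [OV]). *The ergodic invariant probability measures on $H$ are the laws $\eta_\omega$, $\omega\in\Omega$, of*
$$X=\gamma_1I+\sqrt{\gamma_2}\,W+\sum_{\ell\ne0}x_\ell(\xi_\ell\xi_\ell^*-I).\tag{1}$$
*Here $W$ is an infinite GUE matrix with $\mathbb E|W_{jk}|^2=1$. The coordinates $\xi_\ell(j)$ are independent standard complex Gaussians, independent of $W$.*

Let $\omega_N(X)\in\Omega$ be the point whose nonzero $x_\ell$ are the nonzero eigenvalues of $X_N/N$, with $\gamma_1=\operatorname{tr}X_N/N$ and $\gamma_2=0$. By [BO, §5], $\omega_N(X)\to\omega$ for $\eta_\omega$-almost every $X$. We denote the limit by $\omega(X)$.

Throughout, an *invariant measure* means a measure of the form
$$m=\int_\Omega\eta_\omega\,\mathbb M(d\omega),$$
where $\mathbb M$ is nonzero and σ-finite. We call $\mathbb M$ the *spectral measure* of $m$. Every $U(\infty)$-invariant probability measure has a unique such representation [BO, §9].

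#### 1.1.2. The forgetting map

Let $\operatorname{conf}(\omega)$ be the configuration on $\mathbb R^*$ formed by the nonzero $x_\ell$, with multiplicities. Their inverses $y_\ell=1/x_\ell$ form a locally finite configuration $\mathcal Y(\omega)$ on $\mathbb R$. Configuration spaces carry the vague topology. Set
$$\mathcal E_\omega(\varepsilon)=\gamma_1-\sum_{|x_\ell|>\varepsilon}x_\ell,\qquad \mathcal N^\pm(T)=\#\{k:\alpha_k^\pm>1/T\}.$$
Let $\Omega_*$ be the set where all $x_\ell\neq0$, $\gamma_2=0$, and $\mathcal E_\omega(\varepsilon)\to0$ as $\varepsilon\to0$. The map $\operatorname{conf}$ is injective on $\Omega_*$. This set is contained in both of the sets $\Omega_0,\Omega_0'$ of [Q].

#### 1.1.3. Hua–Pickrell measures

For $s\in\mathbb C$, the measure $m^{(s)}$ has, for all large $N$, the projection
$$\mathrm{const}\cdot\det\big((1+iX_N)^{-s-N}\big)\det\big((1-iX_N)^{-\bar s-N}\big)\,dX_N .$$
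It is a probability measure for $\Re s>-\frac12$ and is infinite otherwise. By Bufetov's theorems [B1, B2], it is always an invariant measure in the above sense. Its spectral measure is denoted by $\mathbb M^{(s)}$.

We use two facts about $s=0$ from [BO, Introduction and Theorem I]. Under $m^{(0)}$, the Cayley transform
$$\mathcal C(X_N)=(1+iX_N)(1-iX_N)^{-1}$$
is Haar distributed on $U(N)$. Under $\mathbb M^{(0)}$, the law of $\mathcal Y$ is the sine process $\mathbb P_{\sin}$, with kernel $\sin(y-y')/\pi(y-y')$.

Borodin and Olshanski [BO] computed $\operatorname{conf}_*\mathbb M^{(s)}$ for $\Re s>-\frac12$ and proved $\gamma_2=0$ for $s=0$. Qiu [Q] proved $\gamma_2=0$ when $\Re s>-\frac12$ or $s\in\mathbb R$. For real $s$ he obtained the principal value formula for $\gamma_1$ along $\varepsilon=n^{-2}$, with a smoothed cutoff in the infinite case. He also identified $\operatorname{conf}_*\mathbb M^{(s)}$ with an infinite determinantal measure for real $s\le-\frac12$.

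Later work treats inverse Wishart measures [As] and the boundary for general $\beta$ [AN1]. Principal value products for limiting characteristic polynomials were established for the sine and $\mathrm{Sine}_\beta$ processes in [CNN, VV]. For Hua–Pickrell processes, such a product was proposed in [LV] and proved for all $\beta>0$ and positive real parameter in [AN2, Proposition 2.8]. Riabov [R], following Bourgade and Huang, characterizes these processes by loop equations. Those results on principal values and characterizations concern specified laws or exact identities. Our hypothesis concerns only null sets.

#### 1.1.4. Rotations and admissible measures

For $\theta\in\mathbb R$ put $c=\cos\theta$ and $\sigma=\sin\theta$. When $c-\sigma a\ne0$, define
$$\rho_\theta\begin{pmatrix}a&v^*\\ v&D\end{pmatrix}
=\begin{pmatrix}\dfrac{ca+\sigma}{c-\sigma a}&\dfrac{v^*}{c-\sigma a}\\[3mm] \dfrac{v}{c-\sigma a}&D+\dfrac{\sigma vv^*}{c-\sigma a}\end{pmatrix},\qquad a=X_{11}.$$
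For example, $\rho_{\pi/2}$ is the pivot at the entry $(1,1)$. The map $\rho_\theta$ commutes with taking corners. We also apply it to non-Hermitian matrices, with the first row in place of $v^*$.

The graph of $\rho_\theta X_N$ is obtained from the graph $\{(f,g):g=X_Nf\}$ by the rotation
$$(f_1,g_1)\mapsto(cf_1-\sigma g_1,\ \sigma f_1+cg_1).$$
This multiplies $f_1\pm ig_1$ by $e^{\pm i\theta}$. Hence
$$\mathcal C(\rho_\theta X_N)=\Lambda\,\mathcal C(X_N)\,\Lambda,\qquad \Lambda=\operatorname{diag}(e^{i\theta},1,\dots,1).\tag{2}$$
Thus $\rho_\theta$ is one element of the two-sided action of $U(\infty)\times U(\infty)$ studied in [Ne, Ol], and it preserves $m^{(0)}$.

**Definition.** An invariant measure $m$ is *admissible* if there are $\theta\in(0,\pi)$ and an invariant measure $m'$ such that $\rho_\theta$ is defined $m$-almost everywhere and $(\rho_\theta)_*m\ll m'$.

In particular, quasi-invariance under one such $\rho_\theta$ suffices.

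### 1.2. Formulation of the main results

#### 1.2.1. Admissible measures

**Theorem 1.1.** *Let $m$ be an admissible measure, finite or infinite, with spectral measure $\mathbb M$. Then, for $\mathbb M$-almost every $\omega$:*

1. *$\gamma_2=0$;*
2. *all $\alpha_k^\pm$ are nonzero, and $1/\alpha_k^\pm=\pi k+o(\sqrt k)$;*
3. *$\displaystyle\gamma_1=\sum_{|x_\ell|>\varepsilon}x_\ell+o(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

*In particular, $\mathbb M(\Omega\setminus\Omega_*)=0$, and $\operatorname{conf}$ is an isomorphism from $(\Omega,\mathbb M)$ onto $(\operatorname{Conf}(\mathbb R^*),\operatorname{conf}_*\mathbb M)$.*

The same hypothesis determines the local statistics near the accumulation point of the $x_\ell$.

**Theorem 1.2.** *Let $m$ be admissible, with spectral measure $\mathbb M$.*

1. *For $\mathbb M$-almost every $\omega$, the measures $\frac1T\int_0^T\delta_{\mathcal Y(\omega)-t}\,dt$ converge weakly to $\mathbb P_{\sin}$ as $T\to\pm\infty$.*
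2. *Under every probability measure absolutely continuous with respect to $\mathbb M$, the configuration $\mathcal Y-T$ converges in law to $\mathbb P_{\sin}$ as $T\to\pm\infty$.*

The rate in Theorem 1.1(3) cannot be improved, even if all rotations are allowed.

**Theorem 1.3.** *Let $\psi$ be positive and continuous on $(0,1]$, with $\psi(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\to0$. There is an invariant probability measure, quasi-invariant under every $\rho_\theta$, for which almost surely*
$$\limsup_{\varepsilon\to0}\frac{|\mathcal E_\omega(\varepsilon)|}{\psi(\varepsilon)}=\infty .$$

#### 1.2.2. Finite and infinite Hua–Pickrell measures

**Theorem 1.4.** *For every $s\in\mathbb C$, the measure $m^{(s)}$ is admissible. Moreover, $\mathbb M^{(s)}$-almost everywhere,*
$$1/\alpha_k^\pm=\pi k+O(\log k),\qquad \gamma_1=\sum_{|x_\ell|>\varepsilon}x_\ell+O\big(\varepsilon\log(1/\varepsilon)\big).$$

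Taking $\psi(\varepsilon)=\varepsilon^{2/3}$ in Theorem 1.3 therefore gives an admissible measure carried by a set that is null for every $m^{(s)}$.

For $s=0$, the logarithmic order of the maximal counting error is known, with its exact constant [HP]. Our theorems extend the part of [Q] that concerns $\gamma_1$, $\gamma_2$ and the injectivity of $\operatorname{conf}$. We make no new claim about determinantal formulas.

The proofs use a matrix Weyl function on which $\rho_\theta$ acts by a linear-fractional map. Given $\omega$, its first entry is close to a deterministic function $\Phi_\omega$, which $\rho_\theta$ hardly changes. So $\Phi_\omega$ must be close to the fixed point $i$ of the rotation.

Several ingredients come from earlier work. Livšic characteristic functions were used in this setting by Neretin [Ne]. Stieltjes transforms with independent gamma weights drive the bead process of Najnudel and Virág [NV]. Shifting the spectral parameter is related to the flow of [MNN] and to the averages of [AW]. The self-consistent equation below is used as in proofs of local laws for random matrices.

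## 2. The parameters $\gamma_1$ and $\gamma_2$ of admissible measures

### 2.1. Weyl functions

Write $\mathbb C_+$ for the upper half-plane, and $h=\Im u$. Define
$$\Phi(u)=\Phi_\omega(u)=\gamma_1+\gamma_2u+\sum_\ell\frac{ux_\ell^2}{1-ux_\ell}
=\gamma_1+\gamma_2u+\sum_{y\in\mathcal Y}\Big(\frac1{y-u}-\frac1y\Big).$$
Then $\Phi_{\omega_N(X)}(u)=-\partial_u\log\det(1-uX_N/N)$. For $T>0$ we have $\Re\Phi(iT)=\gamma_1-\sum T^2x_\ell^3/(1+T^2x_\ell^2)$. Fubini's theorem therefore gives
$$\Re\Phi(iT)=\int_0^\infty\mathcal E_\omega(r/T)\,\frac{2r\,dr}{(1+r^2)^2}.\tag{3}$$

We use freely that $\|F\|_p\le C_p\|F\|_2$ for Gaussian polynomials of degree at most two and for their $L^2$ limits.

**Lemma 2.1.**

(a) *The maps $\omega\mapsto\eta_\omega$ and $\omega\mapsto\mathcal Y(\omega)$ are continuous. If $\omega_k\to\omega$, then $\Phi_{\omega_k}\to\Phi_\omega$ uniformly near $0$ and on compact subsets of $\mathbb C_+$.*

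(b) *If $X_{11}$ is tight under a family of invariant probability measures, then their spectral measures are tight.*

(c) *Weak convergence of invariant probability measures implies weak convergence of their spectral measures.*

*Proof.* We have $x_\ell^2\le\delta/|\ell|$, so $\sum|x_\ell|^3$ converges uniformly on sets where $\delta$ is bounded. Now
$$\Phi(u)=\gamma_1+\delta u+\sum_\ell \frac{u^2x_\ell^3}{1-ux_\ell}.$$
The Fourier transform of $\eta_\omega$ at a finite Hermitian matrix is the product, over its eigenvalues $r$, of
$$e^{i\gamma_1r-\delta r^2/2}\prod_\ell\frac{e^{-ix_\ell r+x_\ell^2r^2/2}}{1-ix_\ell r}.$$
Both expressions are thus continuous in $\omega$. A compact set contains $y_\ell$ only for $|\ell|=O(\delta)$, so $\mathcal Y$ is continuous as well.

Under $\eta_\omega$ we have $\mathbb EX_{11}^2=\gamma_1^2+\delta$. By the Paley–Zygmund inequality, $X_{11}^2\ge(\gamma_1^2+\delta)/2$ with probability bounded below uniformly in $\omega$. The sets $\{\gamma_1^2+\delta\le R\}$ are compact, which gives (b). Part (c) follows from (a), (b) and uniqueness of the decomposition. ∎

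For $n<N$ write $X_N=\begin{pmatrix}X_n&B^*\\B&D\end{pmatrix}$, and put
$$M_n^{(N)}(u)=X_n+\frac uN\,B^*\Big(1-\frac uND\Big)^{-1}B .$$
Let $\xi_{\ell,n}\in\mathbb C^n$ consist of the first $n$ coordinates of $\xi_\ell$.

**Lemma 2.2.** *In the model (1), almost surely, $M_n^{(N)}$ converges uniformly near $0$, as $N\to\infty$, to*
$$M_n(u)=X_n+\gamma_2uI+\sum_\ell\frac{ux_\ell^2}{1-ux_\ell}\,\xi_{\ell,n}\xi_{\ell,n}^* .\tag{4}$$

*Proof.* Fix $k\ge0$ and $p,q\le n$. Then $(B^*D^kB)_{pq}=\sum_JP_J$, where
$$P_J=X_{pj_0}X_{j_0j_1}\cdots X_{j_kq},\qquad J=(j_0,\dots,j_k)\in\{n+1,\dots,N\}^{k+1}.$$
Let $\mathcal G$ be generated by all the $\xi_{\ell,n}$. If $J$ has distinct entries, then
$$\mathbb E[P_J\mid\mathcal G]=\gamma_2\mathbf 1_{\{k=0,\ p=q\}}+\sum_\ell x_\ell^{k+2}\xi_\ell(p)\overline{\xi_\ell(q)} .$$
There are $O(N^k)$ other tuples. For these, the conditional expectation is one of finitely many random variables, determined by the pattern of coincidences in $J$.

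The variables $P_J-\mathbb E[P_J\mid\mathcal G]$ have bounded fourth moments. Each is conditionally independent of the family of those whose tuples are disjoint from $J$. In the fourth moment of their sum, only quadruples in which every tuple meets another can contribute. There are $O(N^{4k+2})$ of these.

By Borel–Cantelli, $N^{-k-1}(B^*D^kB)_{pq}$ converges almost surely to the displayed conditional expectation. So the Taylor coefficients of $M_n^{(N)}$ converge to those of (4). They are geometrically dominated: $\|B\|^2/N$ is bounded by the case $k=0$, and $\|D\|^2/N^2\le\operatorname{tr}X_N^2/N^2\to\delta$. ∎

Thus $M_n$ is a function of $X$. Since $\sum x_\ell^2|\xi_{\ell,n}|^2<\infty$, it is meromorphic with poles in $\mathcal Y$. It is Hermitian on $\mathbb R\setminus\mathcal Y$ and has nonnegative imaginary part on $\mathbb C_+$. Call $X$ *typical* if $\omega(X)$ exists and all the $M_n^{(N)}$ converge uniformly near $0$ to functions with these properties.

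By (1) and (4),
$$M_n(u)=\Phi(u)I+\sqrt{\gamma_2}\,W_n+\sum_\ell\frac{x_\ell}{1-ux_\ell}\big(\xi_{\ell,n}\xi_{\ell,n}^*-I\big).\tag{5}$$
Write $M=M_1$ and $w_\ell=|\xi_\ell(1)|^2$. The variables $w_\ell-1$ are orthonormal, and under $\eta_\omega$
$$M(u)-\Phi(u)=\sqrt{\gamma_2}\,W_{11}+\sum_{x_\ell\ne0}\frac{w_\ell-1}{y_\ell-u},\qquad \mathbb E|M(u)-\Phi(u)|^2=\frac{\Im\Phi(u)}h.\tag{6}$$

A tilde will mark the objects attached to $\tilde X=\rho_\theta X$.

**Lemma 2.3.** *If $X$ and $\tilde X$ are typical, then $\tilde M_n=\rho_\theta(M_n)$ for every $n$. In particular,*
$$c(\tilde M-M)=\sigma(1+M\tilde M).\tag{7}$$
*Moreover, on $\mathbb C_+$,*
$$|\tilde\Phi-\Phi|\le\frac{|M'|}{\Im M}\le\frac1h,\tag{8}$$
*where the middle term is read as $0$ if $M$ is constant.*

*Proof.* Split vectors as $f=(f',f'')\in\mathbb C^n\oplus\mathbb C^{N-n}$. For small $u$, the graph of $M_n^{(N)}(u)$ is
$$\{(f',g'):\ g=X_Nf,\ f''=ug''/N\}.$$
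The rotation of $(f_1,g_1)$ does not affect the constraint $f''=ug''/N$. Hence $\tilde M_n^{(N)}=\rho_\theta(M_n^{(N)})$ near $0$. Let $N\to\infty$ and continue analytically.

For $n=1$, the Schur complement formula and the rank-one determinant formula give
$$\det\Big(1-\frac uNX_N\Big)=\Big(1-\frac uNM_1^{(N)}(u)\Big)\det\Big(1-\frac uND\Big),$$
$$\det\Big(1-\frac uN\tilde D\Big)=\frac{c-\sigma M_1^{(N)}(u)}{c-\sigma a}\,\det\Big(1-\frac uND\Big).$$
Apply the first identity to both $X$ and $\tilde X$, take logarithmic derivatives, and let $N\to\infty$. We get
$$\tilde\Phi-\Phi=\frac{\sigma M'}{c-\sigma M}.$$
Now (8) follows from $|c-\sigma M|\ge|\sigma|\Im M$ and the Schwarz–Pick lemma. ∎

### 2.2. Vanishing of $\gamma_2$

Until the end of Section 3, fix an admissible $m$, together with $\theta$ and $m'$, and write $\rho=\rho_\theta$. Replacing a spectral measure by an equivalent one does not change null sets in $H$. We may therefore assume that $m$ and $m'$ are probability measures. Write $\rho_*m=p\,m'$.

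A property that holds $\eta_\omega$-almost surely for every $\omega$ holds, for $m$-almost every $X$, at both $X$ and $\tilde X$. Constants in almost sure estimates may depend on $X$ and $\theta$.

Put $\tau=1/100$ and $\mathcal R=\{u:\ h\ge\max(1,|u|^{1/10})\}$.

**Proposition 2.4.** *For $m$-almost every $X$, each of $\Phi,\tilde\Phi,M,\tilde M$ equals*
$$i+O\big(|u|^\tau h^{-1/2}\big)\quad\text{on }\mathcal R.\tag{9}$$
*In particular, $\gamma_2=\tilde\gamma_2=0$.*

*Proof.* We first show that, $\eta_\omega$-almost surely for any $\omega$,
$$|M(u)-\Phi(u)|\lesssim|u|^\tau\big(\Im\Phi(u)/h\big)^{1/2}\qquad(h\ge1).\tag{10}$$
If $\delta=0$, both sides vanish. Otherwise (6) and equivalence of moments give
$$\mathbb E\iint_{h>1/2}|M-\Phi|^{300}\,(\Im\Phi/h)^{-150}\,|u|^{-3}\,dA(u)<\infty .$$
On a disc of radius $1/2$ centred at a point with $h\ge1$, the functions $|u|$ and $\Im\Phi/h$ vary by bounded factors, the latter by Harnack's inequality. Subharmonicity of $|M-\Phi|^{300}$ now gives (10).

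Apply (10) to $X$ and to $\tilde X$. On $\mathcal R$ the number $e=|u|^\tau h^{-1/2}$ satisfies $1/h\le e\le1$. By (8),
$$|M-\Phi|+|\tilde M-\Phi|\lesssim e\,(1+|\Phi|)^{1/2}.$$
Since $\sigma\ne0$, substitution in (7) yields
$$|1+\Phi^2|\lesssim e\,(1+|\Phi|)^{3/2}.$$
Hence $\Phi$ is bounded on $\mathcal R$. As $|\Phi+i|\ge1$, we get $|\Phi-i|\le|1+\Phi^2|\lesssim e$, and (9) follows for all four functions. Finally, $\Im\Phi(iT)\ge\gamma_2T$, and likewise for $\tilde\Phi$. ∎

### 2.3. Analysis of $\gamma_1$

The optimal rate requires us to remove the factor $|u|^\tau$ from (9) and to replace $O$ by $o$. Let $\mathcal D=\{u:\ h\ge\max(1,|u|^{3/4})\}$.

**Proposition 2.5.** *For $\mathbb M$-almost every $\omega$, we have $\Phi(u)=i+o(h^{-1/2})$ as $u\to\infty$ in $\mathcal D$.*

We first deduce the theorem, and then prove the proposition.

*Proof of Theorem 1.1 from Propositions 2.4 and 2.5.* Part (1) is already proved. Let $T\notin\mathcal Y$ be large and positive, and let $\Gamma$ be the polygonal path $0\to iT\to T+iT\to T$. Termwise integration gives
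$$\pi\mathcal N^+(T)-T=\Im\int_\Gamma(\Phi(u)-i)\,du .$$
The segment $[0,i]$ contributes $O(1)$. The part from $i$ to $T+2iT^{3/4}$ lies in $\mathcal D$ and contributes $o(\sqrt T)$. Put $h_0=T^{1/4}$. By (9), the segment from $T+2iT^{3/4}$ to $T+ih_0$ contributes $O(T^{3/8+\tau})$.

For the last segment we use Pleijel's argument [Pl]. With $r_\ell=(y_\ell-T)/h_0$,
$$\int_0^{h_0}\Re\Phi(T+ih)\,dh-h_0\Re\Phi(T+ih_0)=\sum_\ell\Big(\arctan\frac1{r_\ell}-\frac{r_\ell}{1+r_\ell^2}\Big).$$
Each term is $O((1+r_\ell^2)^{-1})$, and $\sum(1+r_\ell^2)^{-1}=h_0\Im\Phi(T+ih_0)$. By (9), this segment contributes $O(h_0)$.

The reflected path treats $\mathcal N^-$, and monotonicity removes the restriction on $T$. We obtain
$$\mathcal N^\pm(T)=T/\pi+o(\sqrt T),$$
which gives (2).

Put $\Delta=\mathcal N^+-\mathcal N^-$. For $T<T'$, summation by parts gives
$$\mathcal E_\omega(1/T)-\mathcal E_\omega(1/T')=\frac{\Delta(T')}{T'}-\frac{\Delta(T)}T+\int_T^{T'}\frac{\Delta(t)}{t^2}\,dt.\tag{11}$$
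Hence $\mathcal E_\omega(0+)$ exists, and $\mathcal E_\omega(\varepsilon)=\mathcal E_\omega(0+)+o(\sqrt\varepsilon)$. In particular $\mathcal E_\omega$ is bounded. By (3) and (9), $\mathcal E_\omega(0+)=\lim_{T\to\infty}\Re\Phi(iT)=0$. This proves (3). The last assertion follows because $\operatorname{conf}$ is Borel and injective on $\Omega_*$. ∎

*Proof of Proposition 2.5.*

*Step 1: reduction to a net.* In each set $\mathcal D_k=\mathcal D\cap\{2^k\le h<2^{k+1}\}$, choose a maximal $2^{19k/20}$-separated subset. Since $\mathcal D_k$ has height at most $2^k$ and width $O(2^{4k/3})$, this subset has $O(2^{13k/30})$ points. Enumerate all the chosen points as $u_1,u_2,\dots$, with imaginary parts $h_j$. Then
$$\sum_jh_j^{-1/2}<\infty.\tag{12}$$
For $u\in\mathcal D_k$ and large $k$, apply (9) and Cauchy's estimate on the disc of radius $2^{k-1}$ about $u$. A nearest net point satisfies
$$|\Phi(u)-\Phi(u_j)|\lesssim2^{-k/20}\,2^{k(4\tau/3-1/2)}=o(2^{-k/2}).$$
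It is therefore enough to prove that $b_j\to0$ almost surely, where
$$b_j=\sqrt{h_j}\,\big(\Phi(u_j)-i\big),\qquad Z_j=\sqrt{h_j}\,\big(M(u_j)-\Phi(u_j)\big).$$

*Step 2: linearization.* Put $\kappa=e^{2i\theta}\ne1$. Equation (7) can be rewritten as
$$\tilde M-i=\kappa(M-i)+\sigma e^{i\theta}(M-i)(\tilde M-i).$$
By (8) and (9), almost surely,
$$|\tilde b_j-b_j|\le h_j^{-1/2},\qquad \tilde Z_j=O(h_j^{4\tau/3}),\qquad(1-\kappa)b_j=\kappa Z_j-\tilde Z_j+o(1).\tag{13}$$

*Step 3: choosing the same index for $X$ and $\tilde X$.* Suppose that $\limsup|b_j|>0$ with positive probability. By (12), for each fixed $\omega$, Lebesgue-almost every $\lambda$ satisfies $\big||b_j|-\lambda\big|>h_j^{-1/2}$ for all large $j$. By Fubini, we may fix $\lambda>0$ for which this holds almost surely and for which
$$A_0=\{X:\limsup|b_j|>\lambda\}$$
has positive measure. By (13), almost surely,
$$|b_j|>\lambda\iff|\tilde b_j|>\lambda\qquad\text{for all large }j.\tag{14}$$

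For any $\omega$, let $j=j(J,\omega)$ be the least index $j\ge J$ with $|b_j|>\lambda$. Define
$$Y_J(X)=\frac{\bar b_j}{|b_j|}\,Z_j,\qquad j=j(J,\omega(X)),$$
if this index exists, $\gamma_2=0$ and $\Im\Phi(u_j)\le2$. Otherwise put $Y_J=0$.

For almost every $X\in A_0$ and all large $J$, these conditions hold at both $X$ and $\tilde X$, and (14) shows that the two indices coincide. The phases of $b_j$ and $\tilde b_j$ then differ by at most $2h_j^{-1/2}/\lambda$. So (13) gives, almost everywhere on $A_0$,
$$\frac{\kappa Y_J(X)-Y_J(\rho X)}{1-\kappa}=|b_{j(J,\omega)}|+o(1)\qquad(J\to\infty).\tag{15}$$

*Step 4: averaging.* By (6), under each $\eta_\omega$ we have $Y_J=\sum_\ell c_{J,\ell}(w_\ell-1)$ with nonrandom coefficients. They satisfy
$$\sum_\ell|c_{J,\ell}|^2\le2,\qquad\sup_\ell|c_{J,\ell}|\le\sup_{j\ge J}h_j^{-1/2}\longrightarrow0 .$$
Thus $Y_J\to0$ weakly in $L^2(\eta_\omega)$. By dominated convergence, $\int Y_Jf\,dm\to0$ and $\int Y_Jf\,dm'\to0$ for every bounded measurable $f$.

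By Egorov's theorem, there is $A\subset A_0$ with $m(A)>0$ on which (15) is uniform and $p\circ\rho$ is bounded. Then $\rho_*(\mathbf 1_Am)$ has a bounded density with respect to $m'$. So the integral over $A$ of the left side of (15) tends to $0$. The integral of the right side eventually has real part at least $\lambda m(A)/2$. This is a contradiction. ∎

## 3. Sine statistics of admissible measures

For real $t\notin\mathcal Y(\omega)$, let $\omega^t\in\Omega$ have the points $x_\ell/(1-tx_\ell)$, the same $\gamma_2$, and $\gamma_1=\Phi_\omega(t)$. Then $\mathcal Y(\omega^t)=\mathcal Y(\omega)-t$.

Put $U_n(t)=\mathcal C(M_n(t))$. By (5), the law $\mu_{\omega,t}$ of $U_n(t)$ under $\eta_\omega$ is the law of $\mathcal C(X_n)$ under $\eta_{\omega^t}$. In particular it is *central*, that is, invariant under conjugation. Lemma 2.3 and (2) give
$$\tilde U_n(t)=\Lambda U_n(t)\Lambda\qquad(t\notin\mathcal Y\cup\tilde{\mathcal Y}).\tag{16}$$

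Theorem 1.2 rests on two lemmas, whose proofs are given afterwards.

**Lemma 3.1.** *Let $\nu_k$ be invariant probability measures on $H$. Suppose that, for each $n\ge2$ and each weak limit point $\mu$ of the laws of $\mathcal C(X_n)$ under $\nu_k$, the measure $\Lambda\mu\Lambda$ is central. Then the spectral measures of $\nu_k$ converge weakly to $\mathbb M^{(0)}$.*

**Lemma 3.2.** *Let $\gamma_2(\omega)=0$, let $F$ be a real Lipschitz function on $U(n)$, and put $G_t=F(U_n(t))-\mu_{\omega,t}(F)$.*

(a) *$G_t\to0$ weakly in $L^2(\eta_\omega)$ as $|t|\to\infty$, $t\notin\mathcal Y$.*

(b) *If $\Im\Phi_\omega$ is bounded on $\mathcal R$, then $\frac1T\int_0^TG_t\,dt\to0$, $\eta_\omega$-almost surely, as $T\to\pm\infty$.*

*Proof of Theorem 1.2 from Lemmas 3.1 and 3.2.* (1) By Proposition 2.4, for almost every $X$ the conclusion of Lemma 3.2(b) holds at both $X$ and $\tilde X$, for all $n$ and a countable dense family of functions $F$. By (16),
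$$\Lambda\Big(\frac1T\int_0^T\mu_{\omega,t}\,dt\Big)\Lambda-\frac1T\int_0^T\mu_{\tilde\omega,t}\,dt\longrightarrow0$$
weakly. The second measure is central. So Lemma 3.1 applies to $\frac1T\int_0^T\eta_{\omega^t}\,dt$ along any sequence $T\to\pm\infty$. Hence $\frac1T\int_0^T\delta_{\omega^t}\,dt\to\mathbb M^{(0)}$. Now apply the continuous map $\mathcal Y$.

(2) Admissibility passes to absolutely continuous spectral measures, so it suffices to treat the probability measure $\mathbb M$ itself. First take $T$ outside the countable set of atoms of the variables $y_\ell$ under $m+m'$.

By (16), the law of $\Lambda U_n(T)\Lambda$ under $m$ is the law of $U_n(T)$ under $p\,m'$. The measure $p\,m'$ is carried by $\{\gamma_2=0\}$. Since $G_T$ is uniformly bounded, Lemma 3.2(a) gives
$$\int F(U_n(T))\,p\,dm'-\int\mu_{\omega(X),T}(F)\,p\,dm'\longrightarrow0 .$$
The second term is the integral of $F$ against a central measure. Thus Lemma 3.1 applies to $\int\eta_{\omega^T}\,\mathbb M(d\omega)$, and $\mathcal Y-T$ converges in law to $\mathbb P_{\sin}$.

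Any sequence $T_k$ can be moved off the exceptional set by amounts tending to zero. Joint continuity of translation completes the proof. ∎

*Proof of Lemma 3.1.* Let $\mu$ be a limit point on $U(N)$, $N\ge2$, and put $g=\Lambda^2$. Both $\mu$ and $g\mu=\Lambda(\Lambda\mu\Lambda)\Lambda^{-1}$ are central. Hence $\mu$ is invariant under left multiplication by $g^{-1}kgk^{-1}$ for every $k\in U(N)$.

These commutators form a connected subset of $SU(N)$. It has more than one point because $g$ is not scalar. The left stabilizer of $\mu$ in $SU(N)$ is closed and normal, and proper closed normal subgroups of $SU(N)$ are finite. So $\mu$ is $SU(N)$-invariant. It is therefore a mixture of the $SU(N)$-invariant probability measures $\pi_\zeta$ on the cosets $\{\det U=\zeta\}$, $|\zeta|=1$.

We next show that $\zeta$ has little influence on a fixed corner. We use the standard factorization of a Haar determinant (cf. [Ne, BHNY]). Let $(v,a)$ be the last column of $X_k$, and put
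$$z_k=\frac{\det(1+iX_k)}{\det(1+iX_{k-1})}=1+ia+v^*(1+iX_{k-1})^{-1}v.\tag{17}$$
Here $\Re z_k=1+v^*(1+X_{k-1}^2)^{-1}v$ does not depend on $a$. Under $m^{(0)}$, given $(X_{k-1},v)$, the density of $a$ is proportional to $|z_k|^{-2k}$. So $\Im z_k/\Re z_k$ has density proportional to $(1+t^2)^{-k}$.

Consequently $\chi_k=z_k/\bar z_k$ is independent of $X_{k-1}$, with density proportional to $|1+\chi|^{2k-2}$ on the circle. Its Fourier coefficients are $\binom{2k-2}{k-1+r}/\binom{2k-2}{k-1}$. They vanish for $|r|\ge k$ and are at most $(k-1)/k$ for $r\ne0$.

For $n<N$, the ratio $\det\mathcal C(X_N)/\det\mathcal C(X_n)=\chi_{n+1}\cdots\chi_N$ is thus independent of $X_n$. Its density $q$ with respect to normalized arc length satisfies $|q-1|\le2n^2/N$.

Let $F$ be bounded and continuous on $H(n)$, and regard $F(X_n)$ as a function of $U=\mathcal C(X_N)$. It is continuous off $\{\det(1+U)=0\}$, which is null for every $\pi_\zeta$. Disintegration of Haar measure gives
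$$\pi_\zeta(F)=\int F(X_n)\,q\big(\zeta/\det\mathcal C(X_n)\big)\,dm^{(0)}$$
for almost every $\zeta$. Both sides are continuous in $\zeta$, so this holds for every $\zeta$. Therefore
$$\limsup_k|\nu_k(F)-m^{(0)}(F)|\le2n^2\|F\|_\infty/N .$$
Let $N\to\infty$ and apply Lemma 2.1(c). ∎

*Proof of Lemma 3.2.* Work in the model (1). For a set $S$ of indices, let $G_t^S$ be the conditional expectation of $G_t$ given $(\xi_\ell)_{\ell\in S}$. The Cayley transform is Lipschitz on $H(n)$, so (5) gives
$$\|G_t-G_t^S\|_2^2\lesssim\sum_{\ell\notin S,\ x_\ell\ne0}(y_\ell-t)^{-2}.\tag{18}$$
Take $S$ to be the complement of a finite set. Then (18) shows that $G_t$ is asymptotically orthogonal to every square-integrable function of finitely many $\xi_\ell$. This proves (a).

For (b), let $|t|\le T$ and $S=\{\ell:|y_\ell-t|\le\sqrt T\}$. The sum in (18) is at most
$$2T^{-1/2}\,\Im\Phi(t+i\sqrt T)=O(T^{-1/2}).$$
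If $|t-t'|>2\sqrt T$, the two approximations are independent and centred, so $\mathbb E\,G_tG_{t'}=O(T^{-1/4})$. The averages over $[0,T]$ and $[-T,0]$ therefore have second moments $O(T^{-1/4})$. Apply Borel–Cantelli along $T=k^8$, and use the boundedness of $G_t$ for intermediate $T$. ∎

## 4. Optimality of the rate

We prove Theorem 1.3 by multiplying $\mathbb M^{(0)}$ by infinitely many exponential factors, in the manner of a Riesz product.

### 4.1. Exponential moments

**Lemma 4.1.** *For finitely many $u_j\in\mathbb C_+$ and $a_j\in\mathbb C$, put*
$$Q=-\frac14\sum_{j,l}\frac{a_j\bar a_l}{(u_j-\bar u_l)^2},\qquad L=\sum_j|a_j|(\Im u_j)^{-3/2}.$$
*Then*
$$\Big(1-\frac{L^2}{64}\Big)e^Q\le\int\exp\Big(\Re\sum_ja_j(\Phi(u_j)-i)\Big)\,d\mathbb M^{(0)}\le e^Q .$$

*Proof.* Let $f$ be real and smooth on the circle, with mean zero. Let $f_\pm$ be its parts of positive and negative frequency, and put $b=e^{f_--f_+}$. For $U$ Haar distributed on $U(N)$, the Geronimo–Case–Borodin–Okounkov formula [GC, BOk] states that
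$$\mathbb E\,e^{\operatorname{tr}f(U)}=\exp\Big(\sum_{k\ge1}k|\hat f_k|^2\Big)\det(1-\mathcal H\mathcal H^*),\qquad\mathcal H=[\hat b_{j+k}]_{j\ge N,\,k\ge1}.$$
As $|b|=1$, we have $\|\mathcal H\|\le1$. So the determinant lies between $1-\operatorname{tr}\mathcal H\mathcal H^*$ and $1$. Since $r-N\le r^2/4N$,
$$\operatorname{tr}\mathcal H\mathcal H^*=\sum_{r>N}(r-N)|\hat b_r|^2\le\frac{\|b'\|_2^2}{4N}=\frac1{2N}\sum_{k\ge1}k^2|\hat f_k|^2 .$$

For $U=\mathcal C(X_N)$, a geometric series expansion gives
$$\Phi_{\omega_N(X)}(u)=\frac{iN}{N-iu}+\sum_{k\ge1}g_k(u)\operatorname{tr}U^k,\qquad g_k(u)=\frac{-2iN}{(N-iu)^2}\Big(-\frac{N+iu}{N-iu}\Big)^{k-1}.$$
Direct summation yields
$$\sum_kk\,g_k(u)\overline{g_k(u')}=-\frac1{(u-\overline{u'})^2},\qquad\lim_{N\to\infty}\frac1N\sum_kk^2|g_k(u)|^2=\frac1{8h^3}.$$
Take $\hat f_k=\frac12\sum_ja_jg_k(u_j)$ for $k\ge1$. Then $\sum k|\hat f_k|^2=Q$, and Minkowski's inequality gives $\limsup_N\operatorname{tr}\mathcal H\mathcal H^*\le L^2/64$.

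By Lemma 2.1, $\operatorname{tr}f(U)$ converges almost surely to the exponent in the statement. The upper bound applied to $2f$ gives uniform integrability. ∎

### 4.2. Proof of Theorem 1.3

*Step 1: the approximating measures.* Extend $\psi$ by $\psi(\varepsilon)=\sqrt\varepsilon$ for $\varepsilon>1$. By dominated convergence,
$$\Psi(T):=\int_0^\infty\psi(r/T)\,\frac{2r\,dr}{(1+r^2)^2}=o(T^{-1/2}).$$
For $j\ge1$, choose $T_j\ge8^j$ with $\Psi(T_j)\le4^{-j}T_j^{-1/2}$. Put
$$a_j=2^{-j}T_j^{3/2},\qquad V_J=\sum_{j\le J}a_j\Re\Phi(iT_j).$$
Let $\mathbb M_J$ be the probability measure proportional to $e^{V_J}\mathbb M^{(0)}$. Let $m_J$ be the corresponding invariant measure, with expectation $\mathbb E_J$. Below, $C$ denotes absolute constants.

Apply the lower bound of Lemma 4.1 to $V_J$, for which $L\le1$. Apply the upper bound with one extra pair $(a,u)$. This gives
$$\mathbb E_J\exp\Re\big[a(\Phi(u)-i-\varphi_J(u))\big]\le2e^{|a|^2/(16h^2)},\qquad\varphi_J(u)=-\frac12\sum_{j\le J}\frac{a_j}{(u+iT_j)^2}.$$
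Taking $a=\pm h,\pm ih$, we obtain
$$\mathbb E_J|\Phi(u)-i-\varphi_J(u)|^2\le C/h^2.\tag{19}$$
Since $T^{3/2}h^{1/2}\le(T+h)^2$, we have $|\varphi_J(u)|\le h^{-1/2}$. On the imaginary axis all terms of $\varphi_J$ are positive, so $\varphi_J(iT_j)\ge2^{-j-3}T_j^{-1/2}$ for $j\le J$. By Chebyshev's inequality,
$$\mathbb M_J\big\{\Re\Phi(iT_j)<2^{-j-4}T_j^{-1/2}\big\}\le C4^j/T_j\le C2^{-j}\qquad(j\le J).\tag{20}$$

*Step 2: uniform quasi-invariance.* By (6) and (19), $\mathbb E_J|M(u)-i|^2\le C/h$ for $h\ge1$. Cauchy's formula then gives $\mathbb E_J|M'(iT)|\le CT^{-3/2}$ for $T\ge2$. On the event $\Im M(iT)<\frac12$ we use the Schwarz–Pick bound. Thus
$$\mathbb E_J\frac{|M'(iT)|}{\Im M(iT)}\le2\,\mathbb E_J|M'(iT)|+\frac1T\,m_J\Big\{\Im M(iT)<\frac12\Big\}\le CT^{-3/2}.$$
Hence $S_J=\sum_{j\le J}a_j|M'(iT_j)|/\Im M(iT_j)$ satisfies $\mathbb E_JS_J\le C$.

Each $\rho_\theta$ preserves $m^{(0)}$, and (8) gives $|V_J\circ\rho_\theta-V_J|\le S_J$ almost everywhere. Splitting according to whether $S_J\le R$, we find
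$$m_J(\rho_\theta^{-1}A)\le e^Rm_J(A)+C/R\tag{21}$$
for all Borel sets $A$, all $\theta$, all $J$ and all $R>0$.

*Step 3: passage to the limit.* By (21) we also have $m_J(A)\le e^Rm_J(\rho_\theta A)+C/R$. Take $A=\{X_{11}\in I\}$ and average over $\theta\in[0,\pi]$. For fixed real $a$ and uniform $\theta$, the variable $\tan(\arctan a-\theta)$ is standard Cauchy. Therefore
$$m_J\{X_{11}\in I\}\le e^R\int_I\frac{da}{\pi(1+a^2)}+\frac CR.\tag{22}$$
So $X_{11}$ is tight. By Lemma 2.1, a subsequence of $\mathbb M_J$ converges weakly to a probability measure $\mathbb M$. Along it, $m_J\to m=\int\eta_\omega\,d\mathbb M$.

Inequality (22) passes to the limit for open $I$, so $X_{11}$ has no atoms under $m$. Thus each $\rho_\theta$ is defined and continuous $m$-almost everywhere. Integrating (21) over level sets and passing to the limit gives
$$\int f\circ\rho_\theta\,dm\le e^R\int f\,dm+C/R$$
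for continuous $0\le f\le1$. By regularity this extends to indicators of Borel sets. Letting $R\to\infty$ on null sets gives $(\rho_\theta)_*m\ll m$. The same holds for $-\theta$, so $m$ is quasi-invariant.

*Step 4: the lower bound.* The sets in (20) are open, so (20) holds for $\mathbb M$. By Borel–Cantelli, $\Re\Phi(iT_j)/\Psi(T_j)\to\infty$ almost surely.

If $\mathcal E_\omega=O(\psi)$ near $0$, then $\mathcal E_\omega=O(\psi)$ on all of $(0,\infty)$. In that case (3) gives $\Re\Phi(iT)=O(\Psi(T))$. This therefore happens only on a null set. ∎

## 5. Finite and infinite Hua–Pickrell measures

Fix $s\in\mathbb C$, and fix $n>4|s|$ so large that the projections of $m^{(s)}$ are defined for $N\ge n$. On events depending on $X_N$, the measure $m^{(s)}$ is a constant multiple of $p_N\,m^{(0)}$, where
$$p_N(X)=|\det(1+iX_N)|^{-2\Re s}\exp\big(2\Im s\,\operatorname{tr}\arctan X_N\big).$$

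### 5.1. Quasi-invariance

The next lemma is known for finite measures [Ne, Ol]. We include a proof that covers every $s$.

**Lemma 5.1.** *The measure $m^{(s)}$ is quasi-invariant under every $\rho_\theta$.*

*Proof.* In the graph description of $\rho_\theta$, the map $f\mapsto\tilde f$ has determinant $c-\sigma X_{11}$, and $(1+i\tilde X_N)\tilde f=\Lambda(1+iX_N)f$. Hence
$$|\det(1+i\tilde X_N)|=\frac{|\det(1+iX_N)|}{|c-\sigma X_{11}|}.$$
The difference $\tilde X_N-X_N$ has rank at most two. By interlacing, $\operatorname{tr}\arctan X_N$ changes by at most $2\pi$. Since $\rho_\theta$ preserves $m^{(0)}$,
$$m^{(s)}(\rho_\theta A)\asymp\int_A|c-\sigma X_{11}|^{2\Re s}\,dm^{(s)}$$
for all cylinder sets $A$, with constants depending only on $s$.

Both sides are finite on $\{X_n\in\mathcal K\}$ when $\mathcal K$ is compact and avoids $c=\sigma X_{11}$. A monotone class argument on these sets extends the comparison to all Borel sets. ∎

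### 5.2. The logarithmic rate

Write $a_{k,N}^\pm$ for the coordinates $\alpha_k^\pm$ of $\omega_N(X)$.

**Lemma 5.2.** *For $m^{(s)}$-almost every $X$, uniformly in $T>0$,*
$$\#\{k:a_{k,N}^\pm>1/T\}=\frac N\pi\arctan\frac TN+O(\log N).$$

*Proof.* With $z_k$ as in (17), we have $p_k/p_{k-1}=z_k^{-s}\bar z_k^{-\bar s}$. The branches are principal, by continuity from $X_k=0$.

Substitute $v=(1+X_{k-1}^2)^{1/2}v'$ and $z_k=(1+|v'|^2)(1+it)$. The integral of $z_k^{-k-s}\bar z_k^{-k-\bar s}$ over the last column becomes $\det(1+X_{k-1}^2)$ times
$$\int_{\mathbb C^{k-1}}\frac{dv'}{(1+|v'|^2)^{2k+2\Re s-1}}\int_{\mathbb R}\frac{dt}{(1+it)^{k+s}(1-it)^{k+\bar s}}=\pi^k2^{2-2k-2\Re s}\,\frac{\Gamma(k+2\Re s)}{|\Gamma(k+s)|^2}.$$
This is Hua's computation; cf. [BO, §3]. Thus, under $m^{(0)}$ and for $k>n$,
$$c_k(s):=\mathbb E\Big[\frac{p_k}{p_{k-1}}\,\Big|\,X_{k-1}\Big]=2^{-2\Re s}\,\frac{\Gamma(k)\Gamma(k+2\Re s)}{|\Gamma(k+s)|^2}.$$
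By Stirling's formula, $c_k(2s)/c_k(s)^2=1+O(1/k)$.

Given $X_n$, the conditional density of $X_N$ under $m^{(s)}$, relative to $m^{(0)}$, has second moment $\prod_{k=n+1}^Nc_k(2s)/c_k(s)^2$. This grows at most polynomially in $N$. By Cauchy–Schwarz, for compact $\mathcal K\subset H(n)$ and any event $A$ depending on $X_N$,
$$m^{(s)}\big(A\cap\{X_n\in\mathcal K\}\big)\le C_{\mathcal K,s}\,N^{C_s}\,m^{(0)}(A)^{1/2}.\tag{23}$$

For a Haar unitary matrix, the number of eigenvalues in an arc is distributed as a sum of independent Bernoulli variables, with variance at most $1+\log N$ [MM]. Apply Bernstein's inequality to the arcs whose endpoints are $N$-th roots of unity, and use monotonicity for the other arcs. For every $r$ we obtain a constant $C_r$ such that, outside an event of probability $O(N^{-r})$, every arc count is within $C_r\log N$ of its mean.

Take $r$ large in (23), apply Borel–Cantelli, and exhaust $H(n)$ by compact sets. The arc corresponding to $(N/T,\infty)$ has normalized length $\pi^{-1}\arctan(T/N)$, and so does its reflection. ∎

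**Lemma 5.3.** *Suppose that $\gamma_2=0$ and $x_\ell=O(1/|\ell|)$. Then, $\eta_\omega$-almost surely,*
$$\sup_k|a_{k,N}^\pm-\alpha_k^\pm|=O(N^{-1/7})$$
*as $N\to\infty$ through the powers of two.*

*Proof.* Let $L=\lfloor N^{1/3}\rfloor$ and $A=\operatorname{diag}(x_\ell)_{0<|\ell|\le L}$. Let $\Xi$ be the $N\times2L$ matrix with columns $\xi_{\ell,N}$, and put $G=\Xi^*\Xi/N$. By (1),
$$\frac{X_N}N=\frac{\Xi A\Xi^*}N+\frac{\gamma_1-\operatorname{tr}A}N\,I+R,$$
where
$$\mathbb E\|R\|_{HS}^2=\sum_{|\ell|>L}x_\ell^2=O(N^{-1/3}),\qquad\mathbb E\|G-I\|_{HS}^2=\frac{4L^2}N=O(N^{-1/3}).$$
By Borel–Cantelli along powers of two, both norms are eventually at most $N^{-1/7}$. The scalar term is $O(N^{-1}\log N)$, and $\alpha_k^\pm=O(1/L)$ for $k>L$.

The matrix $\Xi A\Xi^*/N$ has the same nonzero eigenvalues as $G^{1/2}AG^{1/2}$, which equals $A+O(N^{-1/7})$ in operator norm. Weyl's inequality finishes the proof. ∎

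### 5.3. Conclusion

*Proof of Theorem 1.4.* Admissibility follows from Lemma 5.1. By Theorem 1.1, Lemma 5.3 applies to $\mathbb M^{(s)}$-almost every $\omega$.

For large $T$, choose a power of two $N$ with $T^{21}\le N<2T^{21}$. The error in Lemma 5.3 is then $O(T^{-3})$, so
$$\#\Big\{k:a_{k,N}^\pm>\frac1{T-1}\Big\}\le\mathcal N^\pm(T)\le\#\Big\{k:a_{k,N}^\pm>\frac1{T+1}\Big\}.$$
Lemma 5.2 gives $\mathcal N^\pm(T)=T/\pi+O(\log T)$, which is the assertion about $\alpha_k^\pm$.

Finally, let $T'\to\infty$ in (11). We have $\mathcal E_\omega(0+)=0$ by Theorem 1.1, so $\mathcal E_\omega(1/T)=O(T^{-1}\log T)$. ∎
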